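\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\nuest}{\nu_{\mathrm{est}}}
\newcommand{\nr}[2]{\|#1\|_{(#2)}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A doubling argument for deconvolution of repeated measurements with unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capitao-Miniconi, Gassiat and Leh\'ericy showed that two measurements of a light-tailed signal, with independent but otherwise arbitrary errors, determine the distributions of the signal and of the errors up to translation. We prove this theorem by comparing a single Taylor coefficient of a function of one variable: if the characteristic functions of two candidate signals first differ at order $k$, then $2^k=2$. The same comparison gives a stability inequality. From it we obtain a short, self-contained proof of the rate of convergence of their density estimator, with no moment condition on the noise.
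\end{abstract}

\section{Introduction}

In deconvolution with repeated measurements, a random vector $X$ is observed twice, each time with an additive error of unknown distribution, and the goal is to recover the distribution of $X$. Kotlarski \cite{Kot67} proved that this is possible, up to translation, when the characteristic functions involved have no zeros. Estimators built on his result are studied in \cite{LV98} and \cite{CK15}. Zeros are allowed, under various other conditions, in \cite{Mil70}, \cite{EW12}, \cite{GG21} and \cite{GLL22}.

Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL24} treat light-tailed signals in $\Rbb^d$ and ask only that the two errors be independent. Their Theorem~1 says that this model is identifiable, and their Theorem~2 gives the rate of convergence of an estimator derived from it. The purpose of this note is to simplify the proofs of these two theorems. Its contributions are the following.

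\begin{itemize}
\item We prove the identifiability result in two paragraphs, see Theorem~\ref{thm:id} and Section~\ref{proof:id}. No functional or differential equation has to be solved. Besides basic properties of characteristic functions, the only tool is that a nonzero analytic function of one variable has isolated zeros of finite order.
\item We turn this argument into an inequality, Lemma~\ref{lem:doubling}, and deduce the rate $(\log\log n/\log n)^{2\beta/\rho}$ for the estimator of \cite{CGL24} with its original tuning, see Theorem~\ref{thm:density}. The only probabilistic tool is the variance of an empirical mean.
\end{itemize}
Section~\ref{sec:discussion} comments on the scope of the method. All proofs are in Section~\ref{sec:proofs}, and they use no result from the papers cited.

\section{Setting and identifiability}

An observation is
\begin{equation}
\label{eq:model}
Y=(Y^{(1)},Y^{(2)})=(X+\varepsilon^{(1)},X+\varepsilon^{(2)})=r(X)+\varepsilon,
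\end{equation}
where $r(x)=(x,x)$ and the signal $X\in\Rbb^d$ is independent of the noise $\varepsilon\in\Rbb^{2d}$. We write $\Pbb_Z$ and $\Phi_Z$ for the distribution and the characteristic function of a random vector $Z$, so that
\begin{equation}
\label{eq:cf}
\Phi_Y(u,v)=\Phi_X(u+v)\,\Phi_\varepsilon(u,v),\qquad u,v\in\Rbb^d.
\end{equation}
The two assumptions of \cite{CGL24} are these.
\begin{itemize}
\item[\textbf{(H1)}] The errors $\varepsilon^{(1)}$ and $\varepsilon^{(2)}$ are independent.
\item[\textbf{(H2)}] For some $\rho,A,b>0$, one has $\Ebb[e^{\lambda^\top X}]\leq A\exp(b\|\lambda\|^\rho)$ for every $\lambda\in\Rbb^d$.
\end{itemize}
For identifiability we need only the following consequence of \textbf{(H2)}.
\begin{itemize}
\item[\textbf{(H2$'$)}] For some $c>0$, $\Ebb[e^{c\|X\|}]<\infty$.
\end{itemize}
It ensures that, for each $u\in\Rbb^d$, the function $t\mapsto\Phi_X(tu)$ is analytic in a strip around the real axis.

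\begin{theorem}
\label{thm:id}
Let $X$ and $X'$ satisfy \textbf{(H2)}, or merely \textbf{(H2$'$)}, and let $\varepsilon\sim\Qbb$ and $\tilde\varepsilon\sim\tilde\Qbb$ satisfy \textbf{(H1)}. If $\Pbb_{r(X)}*\Qbb=\Pbb_{r(X')}*\tilde\Qbb$, then, with $a=\Ebb[X']-\Ebb[X]$,
\[
\Pbb_{X'}=\Pbb_{X+a}\qquad\text{and}\qquad\Pbb_{\tilde\varepsilon}=\Pbb_{\varepsilon-r(a)}.
\]
\end{theorem}
Theorem~\ref{thm:id} is proved in Section~\ref{proof:id}.

Let us compare that proof with earlier ones. The usual route, which goes back to \cite{Kot67}, shows that $q=\Phi_X/\Phi_{X'}$ satisfies $q(s+t)=q(s)q(t)$ near the origin, solves this equation, and continues the solution analytically. In \cite{CGL24} this involves separating modulus and argument, quoting the local solution of Cauchy's equation, and applying the identity theorem in several complex variables twice. One can also differentiate a logarithm in one variable and integrate in the other, as in Kotlarski's identity. We keep only the equation $q(2t)=q(t)^2$ on a line, and look only at the first nonconstant term of $q$.

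The ingredients have precedents. Hall and Yao \cite{HY03} compare one measurement with the average of two, and iterate over dyadic scales, to obtain series formulas for nonvanishing characteristic functions. Comparing coefficients in a dilation equation is familiar from P\'olya's characterization of the normal law \cite{Pol23}, and identification from linear forms through moments is studied in \cite{SR00}. We also claim no priority for the weaker condition \textbf{(H2$'$)}. Miller \cite{Mil70} treats the case where all three characteristic functions are analytic. For $d=1$, Evdokimov and White \cite{EW12} allow arbitrary zeros when one error has exponential tails, and passing to $(Y^{(1)},Y^{(1)}-Y^{(2)})$ exchanges the roles of that error and of the signal. See \cite{GG21} for a version without analyticity.

\section{Estimation procedure}

We recall the estimator of \cite{CGL24}. Suppose that $X$ has a density $f$, and let $Y_1,\ldots,Y_n$ be independent copies of \eqref{eq:model}. Fix $\rho_0\geq1$, $S>0$ and $\nuest>0$, and put
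\[
L_n=\frac{\log n}{\log\log n},\qquad N=\lceil2\rho_0L_n\rceil.
\]
For a power series $g(t)=\sum_jg_jt^j$ in several variables, let $|j|$ be the total degree of $t^j$ and let $T_kg(t)=\sum_{|j|\leq k}g_jt^j$. For $\rho\in[1,\rho_0]$, the class $\Upsilon_{\rho,S}$ consists of the entire functions $\phi$ on $\Cbb^d$ such that
\[
\phi(0)=1,\qquad\overline{\phi(t)}=\phi(-t)\quad(t\in\Rbb^d),\qquad|\phi_j|\leq S^{|j|}\,|j|^{-|j|/\rho}\quad(j\in\Nbb^d\setminus\{0\}).
\]
Let $\tilde\phi_n(s,t)=n^{-1}\sum_{\ell=1}^n\exp(is^\top Y^{(1)}_\ell+it^\top Y^{(2)}_\ell)$ and $B=[-\nuest,\nuest]^{2d}$. The criterion is
\[
M_n(\phi)=\int_B\big|\phi(s+t)\tilde\phi_n(s,0)\tilde\phi_n(0,t)-\tilde\phi_n(s,t)\phi(s)\phi(t)\big|^2\,ds\,dt.
\]
Let $\widehat\Phi=\widehat\Phi_{n,\rho}$ be any measurable minimizer of $M_n$, to within $1/n$, among the polynomials of degree at most $N$ in $\Upsilon_{\rho,S}$. Given an integer $m$ and a number $h>0$, the density estimator is
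\[
\widehat f_{n,\rho}(x)=\frac1{(2\pi)^d}\int_{[-h,h]^d}e^{-it^\top x}\,T_m\widehat\Phi(t)\,dt.
\]

The data determine $f$ only up to translation, so we must say which translate is being estimated. It is the one whose characteristic function has the same gradient at $0$ as $\widehat\Phi$:
\begin{equation}
\label{eq:shift}
\widehat a=-i\nabla\widehat\Phi(0)-\Ebb[X],\qquad f^\star=f(\cdot-\widehat a),\qquad\Phi^\star(t)=e^{i\widehat a^\top t}\,\Phi_X(t).
\end{equation}
The first-order coefficients of an element of $\Upsilon_{\rho,S}$ are purely imaginary and have modulus at most $S$. Hence $\widehat a\in[-2S,2S]^d$ whenever $\Phi_X\in\Upsilon_{\rho,S}$.

\section{Rates of convergence}

We measure the error on the characteristic function through its Taylor coefficients. For an entire function $g$ of any number of variables and $R>0$, set
\[
\nr{g}{R}=\sum_j|g_j|\,R^{|j|}.
\]
For $\nu,c(\nu)>0$, let $\Qcal(\nu,c(\nu))$ be the set of noise distributions that satisfy \textbf{(H1)} and for which $|\Phi_{\varepsilon^{(1)}}|$ and $|\Phi_{\varepsilon^{(2)}}|$ are at least $c(\nu)$ on $[-\nu,\nu]^d$.

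\begin{proposition}
\label{prop:char}
Let $\eta=1/(80dS)$, $\nu\in(0,\nuest]$ and $c(\nu)>0$. There are constants $C$ and $n_0$ such that, for all $n\geq n_0$, $\rho\in[1,\rho_0]$, $\Phi_X\in\Upsilon_{\rho,S}$ and $\Qbb\in\Qcal(\nu,c(\nu))$,
\[
\Ebb\big[\nr{\widehat\Phi-\Phi^\star}{\eta}^2\big]\leq\frac{C^N}{n}.
\]
\end{proposition}
Since $N=o(\log n)$, this bound is $n^{-1+o(1)}$. It is proved in Section~\ref{proof:char}.

As in \cite{CGL24}, let $\Psi(\rho,S,\beta,c_\beta)$ be the set of distributions $\Pbb_X$ that have a density and satisfy $\Phi_X\in\Upsilon_{\rho,S}$ and $\int_{\Rbb^d}|\Phi_X(t)|^2(1+\|t\|^2)^\beta dt\leq c_\beta$.

\begin{theorem}
\label{thm:density}
Let $0<c_h\leq1/(8ed)$, and define $\widehat f_{n,\rho}$ with
\[
m=\lfloor\rho L_n/4\rfloor,\qquad h=c_h\,m^{1/\rho}/S.
\]
Given $\nu\in(0,\nuest]$ and $c(\nu),\beta,c_\beta>0$, there are constants $C$ and $n_0$ such that, for $n\geq n_0$,
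\[
\sup_{\rho\in[1,\rho_0]}\ \sup_{\substack{\Pbb_X\in\Psi(\rho,S,\beta,c_\beta)\\ \Qbb\in\Qcal(\nu,c(\nu))}}\left(\frac{\log n}{\log\log n}\right)^{2\beta/\rho}\Ebb\big[\|\widehat f_{n,\rho}-f^\star\|_{L^2(\Rbb^d)}^2\big]\leq C.
\]
\end{theorem}
Theorem~\ref{thm:density} is proved in Section~\ref{proof:density}.

The range of $c_h$ contains the range $c_h\leq e^{-(5d+3)/2}$ of \cite[Theorem~2]{CGL24}, and the bound imposed there on $\Ebb\|\varepsilon\|^2$ is not needed. That theorem is written with $f$ in place of $f^\star$, which presupposes a convention on location. Indeed, a smooth compactly supported signal $X$ with zero noise gives the same data as $X+a$ with noise $-r(a)$, and both lie in the classes considered when their constants are large enough. With the convention \eqref{eq:shift}, the theorem says that the statistic $\widehat f_{n,\rho}(\cdot-i\nabla\widehat\Phi(0))$ estimates the density of $X-\Ebb[X]$ at the stated rate. One may instead assume $\Ebb[X]=0$ and add the constraint $\nabla\phi(0)=0$ to the minimization. Then $f^\star=f$, and the proofs are unchanged, because the only competitor they use is $T_N\Phi_X$.

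The proof in \cite{CGL24} refers to the arguments of \cite{CGL23} and \cite{GLL22}, which were written for a more general model with $\rho<2$ and involve empirical process bounds. Lemma~\ref{lem:doubling} and the triangle inequality replace that analysis here. Passing from a neighborhood of the origin to a large cube by polynomial extrapolation is an idea of Meister \cite{Mei07}, also used in \cite{GLL22}.

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:id} uses \textbf{(H1)} only through the identity $\Phi_\varepsilon(u,u)=\Phi_\varepsilon(u,0)\Phi_\varepsilon(0,u)$ for small $u$. The theorem therefore holds under this local form of subindependence, including its conclusion on the joint law of the errors; see \cite{Sch19} for subindependence in deconvolution. For example, the two errors may be one and the same Cauchy variable. The two-variable factorization on which Kotlarski's argument rests fails in that case.

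We have not revisited the lower bound or the adaptive procedures of \cite{CGL24}. The method also depends on the same signal appearing in both measurements, so it does not apply to the general model of \cite{GLL22}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:id}}
\label{proof:id}

Moving the mean of each signal into its noise, we may assume that $\Ebb[X]=\Ebb[X']=0$. Fix $u\in\Rbb^d$ and consider the analytic functions $\phi(t)=\Phi_X(tu)$ and $\psi(t)=\Phi_{X'}(tu)$ of $t\in\Rbb$. Characteristic functions do not vanish near $0$, so \eqref{eq:cf} and \textbf{(H1)} give, for small $t$,
\[
\frac{\phi(2t)}{\phi(t)^2}=\frac{\Phi_Y(tu,tu)}{\Phi_Y(tu,0)\,\Phi_Y(0,tu)}=\frac{\psi(2t)}{\psi(t)^2}.
\]
Thus $q=\phi/\psi$ satisfies $q(2t)=q(t)^2$ near $0$. Suppose that $\phi\neq\psi$. Then $\phi-\psi$ vanishes at $0$ to a finite order $k$, and $k\geq2$ because the means agree. So $q(t)=1+\gamma t^k+O(t^{k+1})$ with $\gamma\neq0$. Comparing the coefficients of $t^k$ in $q(2t)=q(t)^2$ gives $2^k\gamma=2\gamma$, a contradiction. Hence $\phi=\psi$, and $t=1$ gives $\Phi_X(u)=\Phi_{X'}(u)$.

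For the noise, fix $u,v\in\Rbb^d$. By \eqref{eq:cf} and the equality $\Phi_X=\Phi_{X'}$,
\[
\Phi_X(t(u+v))\,\big[\Phi_\varepsilon(tu,tv)-\Phi_{\tilde\varepsilon}(tu,tv)\big]=0,\qquad t\in\Rbb.
\]
The first factor is analytic in $t$ and equals $1$ at $0$, so its zeros are isolated. The second factor is continuous, so it vanishes for every $t$, in particular for $t=1$. \qed

\subsection{Proof of Proposition \ref{prop:char}}
\label{proof:char}

From now on $n$ is large, and $C$ is a constant that may increase from one occurrence to the next. Neither $C$ nor the threshold on $n$ depends on $\rho$, $\Pbb_X$ or $\Qbb$.

The norm $\nr{\cdot}{R}$ is submultiplicative, increases with $R$, and dominates the supremum norm on the real cube with sides $[-R,R]$. Comparing term by term, we have for $R\leq R'$
\begin{equation}
\label{eq:trunc}
\nr{T_kg}{R'}\leq(R'/R)^k\nr{g}{R},\qquad\nr{g-T_kg}{R}\leq(R/R')^k\nr{g}{R'}.
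\end{equation}
For entire functions $\phi,\psi$ on $\Cbb^d$, put
\[
F_{\phi,\psi}(s,t)=\phi(s+t)\psi(s)\psi(t)-\psi(s+t)\phi(s)\phi(t).
\]
The first lemma is the quantitative form of the argument of Section~\ref{proof:id}.

\begin{lemma}
\label{lem:doubling}
If $T_1\phi=T_1\psi$ and both $\nr{\phi-1}{2\eta}$ and $\nr{\psi-1}{2\eta}$ are at most $1/10$, then
\[
\nr{\phi-\psi}{\eta}\leq2\,\nr{F_{\phi,\psi}}{\eta}.
\]
\end{lemma}
\begin{proof}
The difference $D=\phi-\psi$ has no term of degree $0$ or $1$, so $\nr{D(2\,\cdot)}{\eta}\geq4\nr{D}{\eta}$. Moreover,
\[
F_{\phi,\psi}(t,t)=\psi(t)^2\,D(2t)-\psi(2t)\big(\phi(t)+\psi(t)\big)\,D(t),
\]
where $\nr{\psi^2-1}{\eta}\leq0.21$ and $\nr{\psi(2\,\cdot)(\phi+\psi)}{\eta}\leq1.1\times2.2=2.42$. Setting $s=t$ does not increase the norm, so $\nr{F_{\phi,\psi}}{\eta}\geq(4\times0.79-2.42)\nr{D}{\eta}\geq\frac12\nr{D}{\eta}$.
\end{proof}

The second lemma is a standard comparison of norms on polynomials.

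\begin{lemma}
\label{lem:poly}
There is $C=C(d,\nu,\eta)$ such that $\nr{P}{\eta}\leq C^N\|P\|_{L^2([-\nu,\nu]^{2d})}$ for every $N\geq1$ and every polynomial $P$ of degree at most $N$ in $2d$ variables.
\end{lemma}
\begin{proof}
By rescaling and \eqref{eq:trunc}, we may take $\nu=\eta=1$. The Legendre polynomials satisfy $P_0=1$, $P_1=x$ and $(k+1)P_{k+1}=(2k+1)xP_k-kP_{k-1}$, so $\nr{P_k}{1}\leq3^k$ by induction. Expand $P$ in the orthonormal system $\prod_{l=1}^{2d}(j_l+\frac12)^{1/2}P_{j_l}(x_l)$, $|j|\leq N$. This system has at most $(N+1)^{2d}$ elements, each with $\nr{\cdot}{1}\leq(N+1)^d3^N$, and each coordinate of $P$ has modulus at most $\|P\|_{L^2([-1,1]^{2d})}$.
\end{proof}

\paragraph{Growth and truncation.}
Let $\Gcal$ be the set of functions $e^{ia^\top t}\phi(t)$ with $\phi\in\Upsilon_{\rho,S}$ and $a\in[-2S,2S]^d$. It contains $\widehat\Phi$ and $\Phi^\star$. There are at most $d^k$ monomials of degree $k$ in $d$ variables, and $x^kk^{-k/\rho}\leq(x^{\rho k}/k!)^{1/\rho}\leq\exp(x^\rho)$ for $x\geq0$. Hence, for $g\in\Gcal$ and $x=2dSR$,
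\begin{equation}
\label{eq:growth}
\nr{g}{R}\leq e^x\Big(1+\sum_{k\geq1}2^{-k}x^kk^{-k/\rho}\Big)\leq2\exp(x+x^\rho).
\end{equation}
For $R=2\eta$ we have $x=1/20$, and the middle expression is at most $e^x/(1-x/2)<1.1$. As $g(0)=1$, this gives $\nr{g-1}{2\eta}\leq1/10$. In view of \eqref{eq:shift}, Lemma~\ref{lem:doubling} therefore applies to the pair $(\widehat\Phi,\Phi^\star)$.

Write $F=F_{\widehat\Phi,\Phi^\star}$, and note that $\nr{F}{R}\leq2\sup_{g\in\Gcal}\nr{g}{2R}^3$ for every $R$. Take $R_0=\max(\eta,2\nuest)$ and $R'=R_0N^{1/\rho_0}$. By \eqref{eq:growth}, $\nr{g}{R'}\leq C^N$ for $g=\Phi_X$ and for $g=F$. Since $N^{-N/\rho_0}\leq L_n^{-2L_n}=n^{-2+o(1)}$, \eqref{eq:trunc} yields
\begin{equation}
\label{eq:tail}
\nr{\Phi_X-T_N\Phi_X}{R_0}+\nr{F-T_NF}{R_0}\leq C^N/n.
\end{equation}

\paragraph{The criterion.}
Replacing $\tilde\phi_n$ by $\Phi_Y$ in $M_n(\phi)$ gives
\[
M(\phi)=\int_B\big|F_{\phi,\Phi_X}(s,t)\,\Phi_{\varepsilon^{(1)}}(s)\,\Phi_{\varepsilon^{(2)}}(t)\big|^2ds\,dt.
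\]
Let $\Delta=\tilde\phi_n-\Phi_Y$, and let $Z$ be the $L^2(B)$ norm of $|\Delta(s,t)|+|\Delta(s,0)|+|\Delta(0,t)|$. At each real point $\Ebb|\Delta|^2\leq1/n$, so $\Ebb[Z^2]\leq C/n$. The functions $\tilde\phi_n$ and $\Phi_Y$ are bounded by $1$, and by \eqref{eq:growth} the elements of $\Upsilon_{\rho,S}$ are bounded by $C$ on $[-R_0,R_0]^d$. The triangle inequality in $L^2(B)$ thus gives
\[
\big|M_n(\phi)^{1/2}-M(\phi)^{1/2}\big|\leq CZ\qquad\text{simultaneously for all }\phi\in\Upsilon_{\rho,S}.
\]
The polynomial $T_N\Phi_X$ belongs to $\Upsilon_{\rho,S}$, and $M(T_N\Phi_X)^{1/2}\leq C^N/n$ by \eqref{eq:tail}, because $F_{\Phi_X,\Phi_X}=0$. By the definition of $\widehat\Phi$,
\[
M(\widehat\Phi)^{1/2}\leq M(T_N\Phi_X)^{1/2}+n^{-1/2}+2CZ\leq C^N(Z+n^{-1/2}).
\]
Now $F(s,t)=e^{i\widehat a^\top(s+t)}F_{\widehat\Phi,\Phi_X}(s,t)$ with $\widehat a$ real, and $\Qbb\in\Qcal(\nu,c(\nu))$. Therefore
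\begin{equation}
\label{eq:FL2}
\|F\|_{L^2([-\nu,\nu]^{2d})}\leq c(\nu)^{-2}M(\widehat\Phi)^{1/2}\leq C^N(Z+n^{-1/2}).
\end{equation}

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:doubling}. Then apply Lemma~\ref{lem:poly} to $T_NF$, using \eqref{eq:tail} to pass between $F$ and $T_NF$ in both norms. Together with \eqref{eq:FL2}, this gives
\[
\nr{\widehat\Phi-\Phi^\star}{\eta}\leq2\nr{F}{\eta}\leq C^N\big(\|F\|_{L^2([-\nu,\nu]^{2d})}+n^{-1}\big)\leq C^N(Z+n^{-1/2}).
\]
It remains to square and take expectations. \qed

\subsection{Proof of Theorem \ref{thm:density}}
\label{proof:density}

For large $n$, uniformly in $\rho\in[1,\rho_0]$, we have $L_n/8\leq m\leq N$, $C^{-1}L_n^{1/\rho}\leq h\leq CL_n^{1/\rho}$ and $h\geq\eta$. Since $|\Phi^\star|=|\Phi_X|$ on $\Rbb^d$, Plancherel's formula gives
\begin{equation}
\label{eq:plancherel}
(2\pi)^d\|\widehat f_{n,\rho}-f^\star\|_{L^2(\Rbb^d)}^2\leq(2h)^d\,\nr{T_m\widehat\Phi-\Phi^\star}{h}^2+c_\beta h^{-2\beta}.
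\end{equation}
Write $T_m\widehat\Phi-\Phi^\star=T_m(\widehat\Phi-\Phi^\star)-(\Phi^\star-T_m\Phi^\star)$. By \eqref{eq:trunc},
\[
\nr{T_m\widehat\Phi-\Phi^\star}{h}\leq(h/\eta)^m\,\nr{\widehat\Phi-\Phi^\star}{\eta}+e^{-m}\,\nr{\Phi^\star}{eh}.
\]
We have $(h/\eta)^{2m}\leq C^mL_n^{L_n/2}\leq C^Nn^{1/2}$. By Proposition~\ref{prop:char}, the first term therefore has second moment at most $C^Nn^{-1/2}\leq n^{-1/4}$. For the second term, use \eqref{eq:growth} with $R=eh$. Then $x=2ed\,c_hm^{1/\rho}\leq m^{1/\rho}/4$, so $x+x^\rho\leq m/2$ and the term is at most $2e^{-m/2}$. Substituting in \eqref{eq:plancherel},
\[
\Ebb\big[\|\widehat f_{n,\rho}-f^\star\|_{L^2(\Rbb^d)}^2\big]\leq CL_n^d\big(n^{-1/4}+e^{-L_n/8}\big)+CL_n^{-2\beta/\rho}.
\]
The first summand does not depend on $\rho$ and is $o(L_n^{-2\beta})$. Since $L_n^{-2\beta}\leq L_n^{-2\beta/\rho}$, the theorem follows. \qed

\begin{thebibliography}{CGL24}

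\bibitem[CGL23]{CGL23} J. Capitao-Miniconi, \'E. Gassiat and L. Leh\'ericy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

\bibitem[CGL24]{CGL24} J. Capitao-Miniconi, \'E. Gassiat and L. Leh\'ericy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.

\bibitem[CK15]{CK15} F. Comte and J. Kappus. Density deconvolution from repeated measurements without symmetry assumption on the errors. \emph{J. Multivariate Anal.} 140 (2015), 31--46.

\bibitem[EW12]{EW12} K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28 (2012), 925--932.

\bibitem[GG21]{GG21} C. Gaillac and E. Gautier. Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720, 2021.

\bibitem[GLL22]{GLL22} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50 (2022), 303--323.

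\bibitem[HY03]{HY03} P. Hall and Q. Yao. Inference in components of variance models with low replication. \emph{Ann. Statist.} 31 (2003), 414--441.

\bibitem[Kot67]{Kot67} I. Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20 (1967), 69--76.

\bibitem[LV98]{LV98} T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65 (1998), 139--165.

\bibitem[Mei07]{Mei07} A. Meister. Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16 (2007), 63--76.

\bibitem[Mil70]{Mil70} P. G. Miller. Characterizing the distributions of three independent $n$-dimensional random variables, $X_1,X_2,X_3$, having analytic characteristic functions by the joint distribution of $(X_1+X_3,X_2+X_3)$. \emph{Pacific J. Math.} 35 (1970), no.~2.

\bibitem[P\'ol23]{Pol23} G. P\'olya. Herleitung des Gau\ss schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Math. Z.} 18 (1923), 96--108.

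\bibitem[Sch19]{Sch19} S. M. Schennach. Convolution without independence. \emph{J. Econometrics} 211 (2019), 308--318.

\bibitem[SR00]{SR00} G. J. Sz\'ekely and C. R. Rao. Identifiability of distributions of independent random variables by linear combinations and moments. \emph{Sankhy\=a Ser. A} 62 (2000), 193--202.

\end{thebibliography}

\end{document}
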